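# Sharp Data Scaling of Approximation Loss in Intrinsic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Data scaling laws of language models are often explained by the distance from a test context to its nearest training context in an intrinsic space. Shi et al. (2025) bound this distance for Lipschitz densities with a finite negative moment. Their bound has a logarithmic factor and no matching lower bound. In this work, we (1) determine the worst case of this distance **with its exact leading constant** in every regime; (2) find the exact exponent for other smoothness classes, including Hölder and bounded-variation densities, where it can be strictly larger; and (3) prove matching bounds on the Approximation Loss **over all learning rules**, including when only sampled tokens are observed. In that setting the dependence on vocabulary size is also optimal.

## 1 Introduction

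A longer context lowers the Bayes Risk of next-token prediction, but it can make the Bayes model harder to learn. Shi et al. (2025) quantify the second effect through nearest neighbours, following Sharma & Kaplan (2022) and Bahri et al. (2024). Take $D$ samples from a Lipschitz density $q$ in dimension $d$, with $\int q^{1-\epsilon}<\infty$ for some $\epsilon>1/d$. Their Theorem 1 bounds the nearest-neighbour distance $R_M$, capped at $M$, for large $D$:

$$
\mathbb E R_M\le\begin{cases}C(\log D/D)^{\epsilon/(d+1)},&\epsilon<(d+1)/d,\\ CD^{-1/d},&\epsilon\ge(d+1)/d.\end{cases}\tag{1}
$$

Their Theorem 2 transfers (1) to the loss of a predictor that copies the true next-token distribution of the nearest training context.

This leaves open **the true size of the distance, whether another learner does better, and what can be learned from tokens alone**. The closest statistical results assume spatial moments, or lower bounds on the mass of balls up to a fixed radius. Neither follows from the hypotheses of (1); Appendix D discusses this work.

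**Our main contributions are:**

- **Exact asymptotics (Theorem 1).** Let $\theta=\epsilon/(d+1)$, and let $K_*$ be the least possible negative moment. In the first regime of (1), the worst case under $\int q^{1-\epsilon}\le K$ is
$$(1+o(1))\,M\Big(\frac K{K_*}-1\Big)\Big(\frac{\theta}{eD}\Big)^{\theta}.$$
We also find the constants at and above the threshold, and we drop the condition $\epsilon>1/d$.
- **Exact exponents for general smoothness (Theorem 2).** The exponent $\epsilon/(d+1)$ becomes $\epsilon\beta/(d+\beta)$ for $\beta$-Hölder densities and $\epsilon/(d\epsilon+1)$ for densities of bounded variation.
- **Minimax Approximation Loss (Theorems 2 and 3).** We find its order from exact distributions and from sampled tokens, with no logarithmic gap. For Lipschitz densities and exact distributions, we find its leading constant in the first regime.

## 2 Assumptions and Deductions for Nearest-Neighbour Distance

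### 2.1 Preliminaries

#### 2.1.1 Preliminary: Densities in Intrinsic Space

Let $Z_1,\dots,Z_D\in\mathbb R^d$ be i.i.d. with density $q$ and law $\mu$, where $D\ge2$. The test point is $Z=Z_1$, and the other $n=D-1$ points are training points. Let $v_d$ be the volume of the unit ball, and put

$$R=\min_{j\ge2}|Z-Z_j|,\qquad R_M=\min(R,M),\qquad I_b(q)=\int_{q>0}q^{1-b}.$$

The class $\mathcal Q$ consists of the densities that satisfy two assumptions.

- **Assumption 1 (Negative moment).** $I_\epsilon(q)\le K$, where $\epsilon>0$.
- **Assumption 2 (Smoothness).** $\|\Delta_u^\kappa q\|_{L^\nu(\mathbb R^d)}\le L|u|^\beta$ for all $u\in\mathbb R^d$. Here $\Delta_uq=q(\cdot+u)-q$, $\kappa$ is an integer, $0<\beta\le\kappa$ and $1\le\nu\le\infty$.

Assumption 2 is the usual Nikolskii condition. The **Lipschitz case** is $\kappa=\beta=1$, $\nu=\infty$. Bounded variation is $\kappa=\beta=\nu=1$. For a power $p>0$, define

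$$W_D=\sup_{q\in\mathcal Q}\mathbb E R_M^p,\qquad a=\frac pd,\qquad \theta=\frac{\epsilon\beta}{d+\beta+d(\epsilon-1)/\nu}.\tag{2}$$

We always have $\theta<\epsilon$. For $0\le b\le\epsilon$, Assumption 1 gives $I_b(q)\le K^{b/\epsilon}$ and $\int_{0<q\le t}q^{1-b}\le Kt^{\epsilon-b}$. We use these facts without comment. The letters $c,C$ denote positive constants that depend only on fixed parameters.

**The boundary of the domain.** Shi et al. state their gradient bound on an arbitrary region, but their proof applies it on whole balls. We therefore impose smoothness on $\mathbb R^d$. Some such condition is necessary. If $q=1$ on widely separated balls of volumes $m_j\propto1/(j\log^2(j+1))$, then every $I_\epsilon$ equals $1$, yet
$$\mathbb ER_M\ge M\sum_{j\ge D}m_j(1-m_j)^n\ge c/\log D.$$
Regular domains are covered at the end of Appendix B.

#### 2.1.2 Preliminary: Approximation Loss

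A decoder $g$ maps each point of $\mathbb R^d$ measurably to a distribution on $V\ge2$ tokens. Whenever decoders appear, we take $p\le2$ and assume the following.

- **Assumption 3 (Decoder).** $\mathrm{KL}(g(z)\|g(z'))\le\Lambda|z-z'|^p$ for all $z,z'$.

The Lipschitz loss assumption of Shi et al. implies the case $p=1$. The **minimax Approximation Loss** is

$$\inf_{\hat g}\ \sup_{q\in\mathcal Q,\ g}\ \mathbb E\,\mathrm{KL}\big(g(Z)\,\|\,\hat g(Z)\big).$$

We write it as $\mathcal A_D^{\rm dist}$ when the learner sees $(Z_j,g(Z_j))_{j\ge2}$. We write it as $\mathcal A_D^{\rm tok}$ when the learner sees only $(Z_j,Y_j)_{j\ge2}$, with tokens $Y_j\sim g(Z_j)$ drawn independently.

#### 2.1.3 Preliminary: Outlines

**Section 2.2** and **Section 3** state the results. **Section 4** proves the lower bounds, and **Appendices A–C** prove the upper bounds.

### 2.2 Lipschitz Densities: the Exact Constant

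In the Lipschitz case $\theta=\epsilon/(d+1)$. Two shapes determine the answer. The **cone** of mass $m$ is

$$c_m(z)=\big(H_*m^{1/(d+1)}-L|z|\big)_+,\qquad H_*=\big((d+1)L^d/v_d\big)^{1/(d+1)}.$$

For $\epsilon<2$, a beta integral gives

$$I_\epsilon(c_m)=K_*m^{1-\theta},\qquad K_*=H_*^{-\epsilon}\,\frac{\Gamma(d+2)\Gamma(2-\epsilon)}{\Gamma(d+2-\epsilon)}.$$

By Lemma 1 in Appendix A, $\mathcal Q$ is empty unless $\epsilon<2$ and $K\ge K_*$. In particular we may assume $\theta<1$.

The **frustum** $f_\lambda=c_{1+\lambda}-c_\lambda$, for $\lambda\ge0$, is a flat-topped cone of mass one. Appendix A shows that there is a unique $\lambda_K$ with $I_\epsilon(f_{\lambda_K})=K$. Put

$$G_1=\Gamma(1+a)v_d^{-a},\qquad G_2=M^p(\theta/e)^\theta/K_*.$$

**Theorem 1 (Exact worst-case nearest-neighbour distance).** *Consider the Lipschitz case with $d\ge1$, $0<\epsilon<2$, $K>K_*$ and $p,M>0$. With $b=\min(a,\epsilon)$, for every $D\ge2$,*

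$$W_D\le M^{p-db}\,\Gamma(1+b)K^{b/\epsilon}\Big(\frac{d+1}{v_dn}\Big)^b+M^pKH_*^\epsilon\Big(\frac\theta{en}\Big)^\theta.\tag{3}$$

*Moreover,*

$$\lim_{D\to\infty}D^{\min(a,\theta)}W_D=\begin{cases}G_2(K-K_*),&\theta<a,\\[2pt] \displaystyle\max_{0\le\lambda\le\lambda_K}\big\{G_1I_a(f_\lambda)+G_2(K-I_\epsilon(f_\lambda))\big\},&\theta=a,\\[2pt] G_1I_a(f_{\lambda_K}),&\theta>a.\end{cases}\tag{4}$$

Taking $p=1$ gives the setting of (1). When $\theta<a$, an asymptotically worst density places almost all its mass in one cone. It spends the remaining moment $K-K_*$ on isolated small cones, each of which receives $\theta$ training points on average.

That density depends on $D$. The exponent cannot be improved for a fixed density either.

**Corollary 1 (Fixed densities).** *In the setting of Theorem 1, fix $q\in\mathcal Q$. If $\theta\ge a$, then $D^a\,\mathbb ER_M^p\to G_1I_a(q)$. If $\theta<a$, then $\mathbb ER_M^p=o(D^{-\theta})$. For every positive sequence $\delta_D\to0$, some single $q\in\mathcal Q$ has $\mathbb ER_M^p\ge\delta_DD^{-\theta}$ for infinitely many $D$.*

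## 3 Deduction: Optimal Data Scaling

Call $\mathcal Q$ **nondegenerate** if $\theta<1$ and some bounded, compactly supported density $\psi$ satisfies Assumptions 1 and 2 with constants strictly below $K$ and $L$. This holds in each of the following cases:

- the setting of Theorem 1, using a cone of slope slightly below $L$;
- bounded variation with any $\epsilon$ and large $K,L$, using the uniform density on a ball;
- any smoothness parameters with $\epsilon\le1$ and large $K,L$, using a smooth bump.

**Theorem 2 (Optimal data scaling).** *Let $\mathcal Q$ be nondegenerate. Then*

$$W_D\asymp D^{-\min(p/d,\ \theta)},\qquad \mathcal A_D^{\rm dist}\asymp D^{-\min(p/d,\ \theta)},$$

*with constants independent of $D$. For all $D\ge V$,*

$$\mathcal A_D^{\rm tok}\asymp(V/D)^{\min(p/(d+p),\ \theta)},$$

*with constants independent of both $D$ and $V$. The learners attaining these rates use only $\Lambda$, $p$ and $V$.*

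**Theorem 3 (Exact minimax Approximation Loss).** *In the setting of Theorem 1, suppose $p\le2$ and $\theta<p/d$. For fixed $V$, as $D\to\infty$,*

$$\mathcal A_D^{\rm dist}=(1+o(1))\Big(\frac K{K_*}-1\Big)\Big(\frac\theta{eD}\Big)^\theta\log V.$$

We note three consequences.

**An integrable gradient can help more than a bounded one.** For $\epsilon<1$, bounded variation gives a larger $\theta$ than the Lipschitz condition, although it allows jumps. With $d=20$, $\epsilon=0.1$ and $p=1$, the exponent is $1/30$, compared with $1/210$ in (1).

**Tokens can suffice for the same exponent.** In the Lipschitz case with $p=1$ and $\epsilon\le1$, one token per context already gives loss of order $(V/D)^{\epsilon/(d+1)}$.

**Higher intrinsic dimension slows every learner in the worst case.** All exponents in Theorem 2 strictly decrease with $d$ when $p,\epsilon,\beta,\nu$ are fixed. Shi et al. use this monotonicity to argue that longer contexts are harder to learn. The lower bounds show that it is a property of the problem itself.

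## 4 Proof of Optimality with Synthetic Distributions

### 4.1 List of Lower Bounds to Prove

- **Point 1.** The lower bounds in Theorem 1 and Corollary 1 (**Section 4.2**).
- **Point 2.** The lower bound in Theorem 3 (**Section 4.3**).
- **Point 3.** The lower bounds in Theorem 2 (**Sections 4.4 and 4.5**).

Fix a smooth $1$-Lipschitz function $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,3)$. We use two standard facts: $\mathrm{KL}\le\chi^2$, and the posterior mean of $g(Z)$ minimises the Bayes KL loss.

### 4.2 Construction of Densities: a Frustum and Isolated Cones

The right side of (4) equals $\max_{\lambda\le\lambda_K}F(f_\lambda)$, where

$$F(q)=\mathbf 1_{\{a\le\theta\}}G_1I_a(q)+\mathbf 1_{\{\theta\le a\}}G_2\big(K-I_\epsilon(q)\big).\tag{5}$$

Fix $\lambda<\lambda_K$ and $0<x<K-I_\epsilon(f_\lambda)$. Put $m=\theta/n$, $N=\lfloor xm^{\theta-1}/K_*\rfloor$ and $w=Nm$, so that $N\to\infty$ and $w\to0$. Let

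$$q=(1-w)f_\lambda+\sum_{j=1}^Nc_m(\cdot-z_j),$$

with all supports more than $M$ apart. This density is the maximum of its pieces, so it is $L$-Lipschitz. For large $n$ it also satisfies $I_\epsilon(q)\le(1-w)^{1-\epsilon}I_\epsilon(f_\lambda)+x\le K$.

Let $E$ be the event that $Z$ lies in a small cone containing no training point. Then

$$\Pr(E)=w(1-m)^n\sim\frac x{K_*}\Big(\frac\theta{en}\Big)^\theta.\tag{6}$$

Put $\bar R=\min(R,M,q(Z)/L)\le R_M$. On $E$ we have $R_M=M$ and $\bar R=o(1)$. Hence

$$\mathbb ER_M^p\ge\mathbb E\bar R^p+(M^p-o(1))\Pr(E).$$

If $a\le\theta$, equation (13) of Appendix B gives $n^a\mathbb E\bar R^p\ge G_1I_a(f_\lambda)-o(1)$. Letting $x\uparrow K-I_\epsilon(f_\lambda)$ yields $\liminf D^{\min(a,\theta)}W_D\ge F(f_\lambda)$. Continuity extends this to $\lambda=\lambda_K$.

Rounding the apex of the cone and the upper rim of the frustum changes their integrals arbitrarily little. So the limit is the same if $q$ must be differentiable wherever it is positive.

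For the last claim of Corollary 1, take $\lambda=0$ and choose $D_i$ with $\delta_{D_i}\le4^{-i}$. For each $i$, build the small cones for $D=D_i$ with $2^{-i}x$ in place of $x$, and call their total mass $w_i$. Place all these cones and $(1-\sum_iw_i)f_0$ more than $M$ apart. If the $D_i$ are large enough, the resulting density lies in $\mathcal Q$, and (6) gives $\mathbb ER_M^p\ge c2^{-i}D_i^{-\theta}$ at $D=D_i$. This proves **Point 1**.

### 4.3 Construction of Decoders: One Token per Cone

Use the density of Section 4.2 with $\lambda=0$. Fix $\gamma\in(0,1)$, let $\pi$ be the uniform distribution on tokens, and draw $y_1,\dots,y_N$ independently from $\pi$. Writing $\mathbf e_y$ for the point mass at $y$, set

$$g(z)=\pi+(1-\gamma)\sum_j\varphi\Big(\frac{z-z_j}r\Big)(\mathbf e_{y_j}-\pi).$$

Place the centres so that the balls $B(z_j,3r)$ are disjoint from each other and from the large cone. Every coordinate of $g$ is at least $\gamma/V$, so

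$$\mathrm{KL}(g(z)\|g(z'))\le\frac V\gamma\min\Big(4,\frac{|z-z'|^2}{r^2}\Big)\le\frac{4V}{\gamma r^p}|z-z'|^p.$$

Thus Assumption 3 holds for a large fixed $r$.

On $E$, the token attached to the cone containing $Z$ is still uniform given $Z$ and the data. Every prediction then has conditional expected loss at least $\log V$ minus the entropy of $\gamma\pi+(1-\gamma)\mathbf e_1$. Multiply by (6), then let $\gamma\downarrow0$ and $x\uparrow K-K_*$. This proves **Point 2**.

### 4.4 Construction of Densities: General Smoothness

Put $\xi=1+\beta/d+(\epsilon-1)/\nu>0$, so that $\xi\theta/\epsilon=\beta/d$. For small $m>0$ and constants $c_1,c_2\in(0,1)$, set

$$t=c_1m^{\theta/\epsilon},\qquad \rho=(m/t)^{1/d},\qquad N=\lfloor c_2t^\epsilon/m\rfloor,\qquad w=Nm\asymp m^\theta.$$

With disjoint supports, define

$$q^{(m)}=(1-w)\psi+\sum_{j=1}^Nt\,\psi\Big(\frac{\cdot-z_j}\rho\Big).$$

Each small bump has mass $m$. Since $\theta<\epsilon$, it lies in $B(z_j,1)$ for small $m$. Together the bumps contribute at most $Nmt^{-\epsilon}K\le c_2K$ to $I_\epsilon$.

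At any point, at most $\kappa+1$ bumps have a nonzero difference $\Delta_u^\kappa$. The difference of their sum therefore has $L^\nu$ norm at most

$$(\kappa+1)(N\rho^d)^{1/\nu}t\rho^{-\beta}L|u|^\beta\le(\kappa+1)t^\xi m^{-\beta/d}L|u|^\beta=(\kappa+1)c_1^\xi L|u|^\beta.$$

Fix $c_1,c_2$ small. Then $q^{(m)}\in\mathcal Q$ for all small $m$, however far apart the centres are.

Taking $m=c/D$ gives $W_D\ge M^pw(1-m)^n\ge cD^{-\theta}$. Taking $q=\psi$ gives $\Pr(R>r)\ge1-Cnr^d$, and hence $W_D\ge cD^{-p/d}$.

### 4.5 Construction of Decoders: Random Signs

We use Assouad's method (see Tsybakov, 2009). Take finitely many disjoint balls $B(z_j,3r)$, with masses $\mu_j$. Let $V'=2\lfloor V/2\rfloor$ and $0<\zeta\le1/2$. For independent uniform signs $\omega_{ji}$, $1\le i\le V'/2$, put

$$u_i(z)=\zeta\sum_j\omega_{ji}\varphi\Big(\frac{z-z_j}r\Big),\qquad g_{2i-1}=\frac{1+u_i}{V'},\qquad g_{2i}=\frac{1-u_i}{V'}.$$

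A leftover token has probability zero. Then

$$\mathrm{KL}(g(z)\|g(z'))\le2\max_i|u_i(z)-u_i(z')|^2\le8\zeta^2r^{-p}|z-z'|^p.$$

So Assumption 3 holds if $8\zeta^2\le\Lambda r^p$. The gradient of this divergence in either argument is at most $4\zeta^2/r$. For $p=1$, these decoders therefore also meet the Lipschitz loss assumption of Shi et al.

Flip one sign $\omega_{ji}$ and hold the others fixed. With exact distributions, the law of the training data changes by at most $n\mu_j$ in total variation. With tokens, the KL divergence between the two laws is at most

$$n\mu_j\frac2{V'}\,\zeta\log\frac{1+\zeta}{1-\zeta}\le\frac{9n\mu_j\zeta^2}V.$$

The total variation is therefore at most $1/2$ if $n\mu_j\le1/2$ in the first model, or if $n\mu_j\zeta^2\le V/18$ in the second. Every test of the sign then errs with probability at least $1/4$. Hence the posterior mean satisfies $\mathbb E(\omega_{ji}-\bar\omega_{ji})^2\ge1/4$.

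For $Z\in B(z_j,r)$, Pinsker's inequality on each pair of tokens bounds the loss of the Bayes predictor below by $(\zeta^2/V')\sum_i(\omega_{ji}-\bar\omega_{ji})^2$. The minimax loss is thus at least

$$\frac{\zeta^2}8\sum_j\mu(B(z_j,r)).\tag{7}$$

We apply (7) twice. In both cases the conditions above hold for small $c$.

- **Isolated bumps.** Take $q^{(m)}$, $\zeta=1/2$, and a fixed $r\ge1$ with $\Lambda r^p\ge2$. Separate the centres so that $\mu_j=m$. With exact distributions, $m=c/D$ gives loss at least $cD^{-\theta}$. With tokens, $m=cV/D$ gives $c(V/D)^\theta$.
- **Bulk.** Take $q=\psi$ and $\zeta^2=\Lambda r^p/8$, so that $\mu_j\le Cr^d$. By averaging, some translate of $7r\mathbb Z^d$ supplies centres with $\sum_j\mu(B(z_j,r))\ge v_d7^{-d}$. With exact distributions, $r=cD^{-1/d}$ gives $cD^{-p/d}$. With tokens, $r=c(V/D)^{1/(d+p)}$ gives $c(V/D)^{p/(d+p)}$.

This proves **Point 3**.

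## 5 Conclusion and Discussions

### 5.1 Conclusion

Under smoothness and a negative moment, two effects determine worst-case data scaling: interpolation within the bulk, and isolated clusters that receive too few samples. Theorem 2 gives the exponent of each. For Lipschitz densities, Theorem 1 gives their exact contributions to the nearest-neighbour distance. When the clusters dominate, Theorem 3 shows that no learner improves even the constant of the capped nearest-neighbour rule.

### 5.2 Limitations and Future Work

The results concern independent samples in a given intrinsic space of fixed dimension. They do not describe how a network learns that space. They also do not locate the optimal context length, which would require a joint model for all context lengths. The leading constant of $\mathcal A_D^{\rm tok}$ remains open, as does that of $\mathcal A_D^{\rm dist}$ when $\theta\ge p/d$.

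## Appendix A. Extremal Properties of Cones and Frusta

In this appendix $q$ is an $L$-Lipschitz density. For $U\subseteq\{q>0\}$ and $b>0$, Fubini's theorem gives

$$\int_Uq^{1-b}=\int_0^\infty bt^{-b-1}\mu(U\cap\{q\le t\})\,dt.\tag{8}$$

**Frusta.** Write $f_\lambda=\min\{H,(T-L|z|)_+\}$, where $T=H_*(1+\lambda)^{1/(d+1)}$ and $H=T-H_*\lambda^{1/(d+1)}$. As $\lambda$ grows, $T$ increases and $H$ strictly decreases to $0$. The mass of $\{f_\lambda\le t\}$ is $dv_dL^{-d}\int_0^tu(T-u)^{d-1}du$ for $t<H$, and is $1$ for $t\ge H$. By (8), for $0<b<2$ the function $\lambda\mapsto I_b(f_\lambda)$ is continuous, strictly increasing and unbounded. This defines $\lambda_K$.

**Level sets.** Let $\eta\ge0$, and let $U$ be a nonempty union of connected components of $\{q>\eta\}$. Write $A(t)=|U\cap\{q>t\}|=v_dr(t)^d$. For $\eta\le u<t$, every ball of radius $(t-u)/L$ centred in $U\cap\{q>t\}$ lies in $U\cap\{q>u\}$. The Brunn–Minkowski inequality, $|X+Y|^{1/d}\ge|X|^{1/d}+|Y|^{1/d}$ for nonempty open sets, therefore gives

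$$r(u)\ge r(t)+(t-u)/L\qquad\text{whenever }r(t)>0.\tag{9}$$

**Lemma 1 (Cones minimise the negative moment).** *Let $0<\epsilon<2$. There is a nondecreasing function $\delta$, independent of $q$, $\eta$ and $U$, with $\delta(0)=\delta(0+)=0$, such that*

$$\int_Uq^{1-\epsilon}\ge\Big(K_*-\delta\big(\eta/\sup\nolimits_Uq\big)\Big)\mu(U)^{1-\theta}.$$

*In particular $I_\epsilon(q)\ge K_*$. For $\epsilon\ge2$ we have $I_\epsilon(q)=\infty$.*

*Proof.* Choose $h$ so that the cut-off cone $f=(h-L|z|)\mathbf 1\{h-L|z|>\eta\}$ has mass $\mu(U)$. For each $z\in U$, the cut-off cone of height $q(z)$ centred at $z$ lies below $q\mathbf 1_U$. Hence $h\ge\sup_Uq$. Put $r_f(t)=(h-t)_+/L$. We claim that

$$\mu(U\cap\{q\le t\})\ge\int_{f\le t}f\qquad\text{for all }t>0.$$

Both sides vanish for $t\le\eta$, so let $t>\eta$.

Suppose $r(t)\le r_f(t)$. By (9), $r\le r_f$ on $[t,\infty)$. The mass above level $t$, which is $tA(t)+\int_t^\infty A$, is then at most the corresponding mass for $f$. The total masses agree, so the claim follows.

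Suppose $r(t)>r_f(t)$. For $\eta\le u\le t$, (9) and convexity of $x^d$ give

$$r(u)^d-r(t)^d\ge\Big(r_f(t)+\frac{t-u}L\Big)^d-r_f(t)^d\ge r_f(u)^d-r_f(t)^d.$$

The claim now follows from $\mu(U\cap\{q\le t\})=\int_0^t[A(\max(u,\eta))-A(t)]\,du$.

By (8), $\int_Uq^{1-\epsilon}\ge I_\epsilon(f)$ for every $\epsilon>0$. The right side is infinite if $\eta=0$ and $\epsilon\ge2$. For $\epsilon<2$, scaling shows that $I_\epsilon(f)/(\int f)^{1-\theta}$ depends on $h,\eta$ only through $\eta/h$. By monotone convergence it tends to $K_*$ as $\eta/h\to0$. ∎

**Lemma 2 (Frusta maximise lower moments).** *Let $0<a<\min(1,\epsilon)$ and $I_\epsilon(q)<\infty$. Some $\lambda\ge0$ satisfies $I_a(f_\lambda)\ge I_a(q)$ and $I_\epsilon(f_\lambda)\le I_\epsilon(q)$.*

*Proof.* Take $\eta=0$ and $U=\{q>0\}$. By Lemma 1 we can choose $\lambda$ with $I_b(f_\lambda)=I_b(q)$, where $b=\min(1,\epsilon)$. Let $H$ be the height of $f_\lambda$, and put $\Psi(t)=A(t)-|\{f_\lambda>t\}|$. Then $\int_0^\infty\Psi=0$, and $\Psi\ge0$ on $(H,\infty)$.

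**Case $\epsilon\ge1$.** The sets $\{q>0\}$ and $\{f_\lambda>0\}$ have the same finite volume. So (9) with $u=0$ gives $\Psi\le0$ on $(0,H)$. A convex $C^1$ function $\Phi$ on $(0,\infty)$ exceeds its tangent at $H$, evaluated at $x$, by

$$\int_0^H|\Phi'(t)-\Phi'(H)|\mathbf 1_{\{x\le t\}}dt+\int_H^\infty|\Phi'(t)-\Phi'(H)|\mathbf 1_{\{x>t\}}dt.$$

Substitute $x=q(z)$ and $x=f_\lambda(z)$, and integrate over the respective sets. The tangent terms agree, and the signs of $\Psi$ give $\int_{q>0}\Phi(q)\ge\int_{f_\lambda>0}\Phi(f_\lambda)$. Apply this to $\Phi(x)=x^{1-\epsilon}$ and $\Phi(x)=-x^{1-a}$.

**Case $\epsilon<1$.** For $s<1$ we have $I_s(q)-I_s(f_\lambda)=(1-s)\int t^{-s}\Psi$. Thus $\int t^{-\epsilon}\Psi=0$. By (9), there is $t_0\in[0,H]$ with $\Psi\ge0$ on $(0,t_0)$ and $\Psi\le0$ on $(t_0,H)$.

If $t_0=H$, then $\Psi\ge0$ has integral zero. If $t_0=0$, then $(t^{-\epsilon}-H^{-\epsilon})\Psi\le0$ has integral zero. In both cases $\Psi=0$ almost everywhere, and we are done.

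Otherwise choose $\alpha_0,\alpha_1$ so that $\phi(t)=t^{-a}-\alpha_0-\alpha_1t^{-\epsilon}$ vanishes at $t_0$ and $H$. This function is strictly concave in the variable $t^{-\epsilon}$, so it is positive between its two zeros and negative outside them. Therefore $\int t^{-a}\Psi=\int\phi\Psi\le0$. ∎

## Appendix B. Derivation of the Upper Bounds in Theorem 1

All $o(1)$ terms below are uniform over $q\in\mathcal Q$. Recall that $\bar R=\min(R,M,q(Z)/L)$.

**Step 1. A bound for every sample size.** Integrating $q(z+u)\ge q(z)-L|u|$ gives

$$\mu(B(z,r))\ge\frac{v_d\,q(z)r^d}{d+1}\qquad\text{for }r\le q(z)/L.\tag{10}$$

At $r=q(z)/L$ the right side is $(q(z)/H_*)^{d+1}$. In particular $q\le H_*$. Since $\Pr(R>r\mid Z=z)\le e^{-n\mu(B(z,r))}$ and $e^{-y}\le(\theta/(ey))^\theta$, we obtain

$$\Pr(R>q(Z)/L)\le KH_*^\epsilon\big(\theta/(en)\big)^\theta.\tag{11}$$

Integrating the tail bound from (10) also gives, for any $b>0$,

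$$\mathbb E[\bar R^{db}\mid Z=z]\le\Gamma(1+b)\Big(\frac{d+1}{nv_dq(z)}\Big)^b.\tag{12}$$

For $b=\min(a,\epsilon)$ we have $R_M^p\le M^{p-db}\bar R^{db}+M^p\mathbf 1\{R>q(Z)/L\}$. This proves (3).

**Step 2. The bulk.** If $a<\epsilon$, then

$$n^a\,\mathbb E\bar R^p=G_1I_a(q)+o(1).\tag{13}$$

To see this, fix $t>0$. By (12), the set $\{q\le t\}$ contributes at most $Ct^{\epsilon-a}$ to each side. For $q(z)>t$, the substitution $y=nv_dq(z)r^d$ gives

$$(nv_dq(z))^a\,\mathbb E[\bar R^p\mid Z=z]=\int_0^\infty ay^{a-1}\Pr(\bar R>r\mid Z=z)\,dy.$$

The probability is at most $e^{-y/(d+1)}$. For fixed $y$ it tends to $e^{-y}$ uniformly in $q$ and $z$, because $r\to0$ and $\mu(B(z,r))=(y/n)(1+O(Lr/t))$. By dominated convergence, the integral tends uniformly to $\Gamma(1+a)$. Average over $z$, and then let $t\downarrow0$.

**Step 3. Isolated points.** For fixed $s,t>0$, we claim that

$$M^pn^\theta\Pr(R>s)\le G_2\int_{0<q\le t}q^{1-\epsilon}+o(1).\tag{14}$$

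Put $\tau=n^{-1/(d+1)}/\log n$ and $\eta=\tau/\log n$. The set $\{q\le\tau\}$ has mass at most $K\tau^\epsilon=o(n^{-\theta})$. For $z$ with $q(z)>\tau$, let $U$ be the component of $\{q>\eta\}$ containing $z$. There are three cases.

**Step 3.1. Long components.** Suppose $U\not\subseteq B(z,s/2)$. By connectedness, $U$ contains a point at distance $2j\eta/L$ from $z$ for every integer $0\le j\le sL/(4\eta)$. The open balls of radius $\eta/L$ about these points are disjoint, and they lie in $B(z,s)$ for large $n$. By (10), each has mass at least $(\eta/H_*)^{d+1}$. Thus

$$n\mu(B(z,s))\ge cn\eta^d=cn^{1/(d+1)}(\log n)^{-2d}.$$

Such $z$ contribute $o(n^{-\theta})$ to $\Pr(R>s)$.

**Step 3.2. Short, high components.** Suppose $U\subseteq B(z,s/2)$ and $\sup_Uq>t$. Applying (10) at a point of $U$ where $q>t$ gives $\mu(B(z,s))\ge c(s,t)>0$. The contribution is exponentially small.

**Step 3.3. Short, low components.** In the remaining case, $\tau<\sup_Uq\le t$ and $\Pr(R>s\mid Z=z)\le e^{-n\mu(U)}$. Sum over all components with $\tau<\sup_Uq\le t$. By Lemma 1,

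$$\sum_U\mu(U)e^{-n\mu(U)}\le\Big(\frac\theta{en}\Big)^\theta\sum_U\mu(U)^{1-\theta}\le\Big(\frac\theta{en}\Big)^\theta\frac{\int_{0<q\le t}q^{1-\epsilon}}{K_*-\delta(1/\log n)}.$$

This proves (14).

**Step 4. Sharing the negative moment.** Let $\alpha=\min(a,\theta)$. Choose $D_i\to\infty$ and $q_i\in\mathcal Q$ along which $D_i^\alpha\mathbb ER_M^p$ tends to $\limsup D^\alpha W_D$.

The symmetric decreasing rearrangements $q_i^*$ are bounded by $H_*$, and they are $L$-Lipschitz by (9). After passing to a subsequence, they converge locally uniformly to an $L$-Lipschitz function $q_\infty$. Since $q_i^*(z)\le1/(v_d|z|^d)$, for $0\le b<\min(1,\epsilon)$ we have

$$\int_{|z|>\rho}(q_i^*)^{1-b}\le K(v_d\rho^d)^{b-\epsilon}.$$

Hence $I_b(q_i)\to I_b(q_\infty)$ for these $b$. Taking $b=0$ shows that $q_\infty$ is a density. We may also take $b=a$ when $a\le\theta$.

Fatou's lemma on $\{q_\infty>t\}$ gives $I_\epsilon(q_\infty)\le K$ and

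$$\limsup_i\int_{0<q_i\le t}q_i^{1-\epsilon}\le K-\int_{q_\infty>t}q_\infty^{1-\epsilon}.$$

**Step 5. Global bound.** For every $s>0$,

$$\bar R^p\le R_M^p\le\bar R^p+s^p\mathbf 1\{R>q(Z)/L\}+M^p\mathbf 1\{R>s\}.\tag{15}$$

If $a\le\theta$, the first term on the right is given by (13). If $a>\theta$, its mean is $o(n^{-\theta})$ by (12). Bounding the other terms by (11) and (14), we get

$$\limsup D^\alpha W_D\le\mathbf 1_{\{a\le\theta\}}G_1I_a(q_\infty)+\mathbf 1_{\{\theta\le a\}}\Big[Cs^p+G_2\Big(K-\int_{q_\infty>t}q_\infty^{1-\epsilon}\Big)\Big].$$

As $s,t\downarrow0$, the right side tends to $F(q_\infty)$. This is at most $\max_{\lambda\le\lambda_K}F(f_\lambda)$, by Lemma 1 if $\theta<a$ and by Lemma 2 otherwise. Together with Section 4.2, this proves Theorem 1.

For a fixed $q$, the integral in (14) tends to zero as $t\downarrow0$. The same use of (15) then proves the first two claims of Corollary 1. ∎

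**Regular domains.** Suppose $q$ is supported on $\mathcal Z$ and is $L$-Lipschitz only there. Suppose also that $|\mathcal Z\cap B(z,r)|\ge cr^d$ for $z\in\mathcal Z$ and $r\le1$, as holds for convex bodies. Then (10) holds with another constant for $r\le\min(1,q(z)/(2L))$. The probability that $R$ exceeds this radius is at most $\mathbb Ee^{-cnq(Z)}+\mathbb Ee^{-cnq(Z)^{d+1}}$. Step 1 therefore gives $\mathbb ER_M^p\le CD^{-\min(p/d,\,\epsilon/(d+1))}$ under Assumption 1, for every $\epsilon>0$.

## Appendix C. Derivation of the Upper Bounds in Theorems 2 and 3

**Step 1. A radius of regularity.** Let $e_\rho(z)$ be the average of $|\Delta_u^\kappa q(z)|$ over $|u|\le\rho/\kappa$. Minkowski's inequality gives $\|e_\rho\|_\nu\le L\rho^\beta$. Expanding the difference and averaging over $u$ gives

$$q(z)\le e_\rho(z)+C\rho^{-d}\mu(B(z,\rho)).$$

Let $\varrho(z)$ be the largest $\rho\in\{1,\frac12,\frac14,\dots\}$ such that $e_{\rho'}(z)\le q(z)/2$ for all dyadic $\rho'\le\rho$. Set $\varrho(z)=0$ if there is none. Then

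$$\mu(B(z,r))\ge c\,q(z)r^d\qquad\text{for }r\le\varrho(z).\tag{16}$$

**Step 2. The mass within this radius.** Put $m(z)=q(z)\varrho(z)^d$. We claim that

$$\Pr(m(Z)\le x)\le Cx^\theta\qquad\text{for all }x>0.\tag{17}$$

We may assume $x<1$. Let $t_0=x^{\theta/\epsilon}>x$. The set $\{q\le t_0\}$ has mass at most $Kx^\theta$.

Now let $t=2^it_0$ with $i\ge0$, and suppose $t<q(z)\le2t$ and $m(z)\le x$. Then $\varrho(z)\le(x/t)^{1/d}<1$. So some dyadic $\rho\le2(x/t)^{1/d}$ has $e_\rho(z)>t/2$.

If $\nu<\infty$, Markov's inequality bounds the mass of these $z$ by

$$2t\sum_\rho(2L\rho^\beta/t)^\nu\le Ct^{1-\nu-\beta\nu/d}x^{\beta\nu/d}.$$

The power of $t$ is negative, so the sum over $i$ is at most a constant times its first term. By (2), that term is $Cx^\theta$.

If $\nu=\infty$, then outside a null set $t/2<L2^\beta(x/t)^{\beta/d}$. This forces $t\le Ct_0$, and Assumption 1 again bounds the mass by $Cx^\theta$. This proves (17).

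**Step 3. Nearest-neighbour distance.** Let $b=\min(a,\epsilon)$. Split according to whether $R\le\varrho(Z)$, as in Step 1 of Appendix B. By (16) and (17),

$$\mathbb ER_M^p\le Cn^{-b}I_b(q)+M^p\,\mathbb Ee^{-cn\,m(Z)}\le C(n^{-b}+n^{-\theta}).$$

Since $\theta<\epsilon$, this is $O(D^{-\min(a,\theta)})$.

**Step 4. Learning from exact distributions.** Take $M=(\log V/\Lambda)^{1/p}$. Predict the distribution of the nearest training point if $R\le M$, and the uniform distribution otherwise. The loss is at most $\Lambda R_M^p$, so $\mathcal A_D^{\rm dist}\le\Lambda W_D$. This gives the second upper bound of Theorem 2. Since $\Lambda M^p=\log V$, (4) gives the upper bound of Theorem 3.

**Step 5. Learning from tokens.** Condition on all the points, with $Z=z$. Let $R_{(k)}$ be the distance to the $k$-th nearest training point. Let $N_v$ count token $v$ among the $k$ nearest training points, and use the add-one estimate

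$$\hat g_v=\frac{N_v+1}{k+V}.$$

For $k\ge1$, let $\bar g$ be the average of $g$ over these points. Each $N_v$ is a sum of independent Bernoulli variables with total mean $k\bar g_v$. Hence

$$\mathbb E\frac1{1+N_v}=\int_0^1\mathbb Ey^{N_v}dy\le\int_0^1e^{-k\bar g_v(1-y)}dy\le\frac1{k\bar g_v}.$$

Jensen's inequality and convexity of KL now give

$$\mathbb E\,\mathrm{KL}(g(z)\|\hat g)\le\mathrm{KL}(g(z)\|\bar g)+\log(1+V/k)\le\Lambda R_{(k)}^p+\log(1+V/k)=:J_k.$$

For $k=0$ the estimate is uniform, and its loss is at most $J_0:=\log V$. **The learner chooses $k\in\{0,\dots,n\}$ to minimise $J_k$.** This choice does not depend on the tokens, so its conditional expected loss is at most $\min_kJ_k$.

**Step 6. Averaging over the points.** Put $x=V/D\le1$. Let $N(r)$ count the training points in $B(z,r)$. Then

$$\min_kJ_k\le J_{N(r)}\le\Lambda r^p+\log\Big(1+\frac{2V}{1+N(r)}\Big).$$

Since $N(r)$ is binomial, $\mathbb E(1+N(r))^{-1}\le1/(D\mu(B(z,r)))$. By Jensen's inequality, the expected loss given $Z=z$ is at most

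$$\Lambda r^p+\log\Big(1+\frac{2x}{\mu(B(z,r))}\Big).$$

Take $r=\min\{\varrho(z),(x/q(z))^{1/(d+p)}\}\le1$, which is almost surely positive by (17). Put $\sigma=p/(d+p)$ and $b=\min(\sigma,\epsilon)$. By (16), the last display is at most

$$\Lambda\min\{1,(x/q(z))^\sigma\}+\log\big(1+C(x/q(z))^\sigma\big)+\log\big(1+Cx/m(z)\big).$$

The first two terms are at most $C(x/q(z))^b$, whose mean is at most $Cx^b$. By (17) and $0<\theta<1$, the mean of the third term is

$$\int_0^\infty\Pr\Big(m(Z)<\frac{Cx}y\Big)\frac{dy}{1+y}\le Cx^\theta\int_0^\infty\frac{y^{-\theta}}{1+y}\,dy\le Cx^\theta.$$

Thus $\mathcal A_D^{\rm tok}\le Cx^{\min(\sigma,\theta)}$, with $C$ independent of $D$ and $V$. Together with Section 4, this proves Theorems 2 and 3. ∎

## Appendix D. Related Work

### D.1 Nearest-Neighbour Distances

The capped distance, the hypotheses of Theorem 1, and the use of a ball of radius proportional to $q(z)/L$ come from Shi et al. (2025).

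The fixed-density constant $G_1I_a(q)$ is classical. Penrose & Yukich (2009) obtain it without a cap when $p<d$, $I_a(q)<\infty$, and $|Z|$ has a moment of order above $pd/(d-p)$. They also use widely separated balls to build counterexamples. Gao et al. (2026) give exact orders for dependent samples under local mass conditions. Theorem 1 concerns the worst case over a class with neither spatial moments nor a fixed radius of regularity.

The sum in Step 3.3 of Appendix B is a missing-mass expression. Such sums are studied for discrete distributions by Berend & Kontorovich (2012), and as learning curves by Hutter (2021).

The level-set comparison in Appendix A is standard symmetrisation. Cones are known extremisers of endpoint Gagliardo–Nirenberg inequalities (see arXiv:2612.13361).

### D.2 Learning in Low-Density Regions

Gadat et al. (2016), Zhao & Lai (2019) and Zamolodtchikov & Hang (2024) treat unbounded supports under a minimal mass condition, which is (16) with a radius independent of $z$. With an additional upper bound on ball masses, the last paper gives the squared-loss rate $(\log D/D)^{\min(p/(d+p),\,\epsilon)}$ in our notation. For KL loss, Theorem 2 shows that the smaller exponent $\theta$ takes the place of $\epsilon$ when only smoothness of the density is known.

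Choosing $k$ from the observed neighbour radii follows Kpotufe (2011). Goldenshluger & Lepski (2014) combine Nikolskii smoothness with a tail condition in the different problem of density estimation.

### D.3 Conditional Distributions under KL Loss

Bilodeau et al. (2023) characterise minimax KL risk up to logarithms through empirical entropy, taking the worst case over all covariate laws. Louati (2026) gives sharp high-probability rates for finitely many contexts. The estimate in Step 5 of Appendix C is Laplace's rule, and its reciprocal-count analysis is standard. Theorem 2 combines it with the tail bound (17) to obtain rates without logarithmic gaps on an unbounded intrinsic space.
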